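# The Proximal Point Method for Quasiconvex Minimization without an Induced Proximal Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interior proximal point method $0\in\widehat\partial(f+\lambda_kd(\cdot,x^{k-1}))(x^k)$, $x^k>0$, for a lower semicontinuous quasiconvex function $f$ on the nonnegative orthant. Papa Quiroz and Oliveira proved that the iterates converge if $U_+=\{x\ge0:f(x)\le\inf_jf(x^j)\}$ is nonempty and $d$ has an induced proximal distance. We obtain the same conclusion for a class of separable distances, defined by three explicit inequalities, that need not have one. The positive parameters $\lambda_k$ are arbitrary, and boundedness of the iterates is proved rather than assumed.

For $\varphi$-divergences whose kernel is $C^3$ near $1$, with $\varphi''(1)=1$, the result is best possible: the convergence theorem holds in all dimensions if and only if $-K/t\le\varphi'(t)\le\log t$ for some constant $K$. Under a growth condition on the kernel, we prove the corresponding characterization for homogeneous distances of every order $1<p<2$. If, in the convergence theorem, $f$ is continuous on its domain and $\sum1/\lambda_k=+\infty$, the limit is an optimal solution or a generalized critical point of $f$.

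**Keywords:** Proximal point method, quasiconvex functions, nonnegative orthant, $\varphi$-divergences, induced proximal distances.

## 1 Introduction

This paper asks which distances make the interior proximal point method converge for quasiconvex objective functions. The problem is

$$\min\{f(x):x\ge0\},\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper, lower semicontinuous and quasiconvex. Starting from $x^0\in\mathbb R^n_{++}$, Papa Quiroz and Oliveira [13] generate points $x^k\in\mathbb R^n_{++}$ with

$$0\in\widehat\partial\big(f+\lambda_kd(\cdot,x^{k-1})\big)(x^k),\qquad\lambda_k>0,\tag{1.2}$$

so that only a stationary point of each subproblem is needed. Their central result [13, Theorem 4.3] says that $\{x^k\}$ converges, for any parameters, as soon as

$$U_+=\{x\in\mathbb R^n_+:f(x)\le\inf\nolimits_jf(x^j)\}$$

is nonempty. It requires an induced proximal distance $H$ in the sense of Auslender and Teboulle [1], whose main property is

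$$\langle\nabla_1d(x,y),z-x\rangle\le H(z,y)-H(z,x),\qquad x,y>0,\ z\ge0.\tag{1.3}$$

For Bregman distances, (1.3) comes from the three point identity. For the other two classical families it restricts the kernel. With $\varphi''(1)=1$, the known conditions [1, 2, 16] are:

- For $\varphi$-divergences $\sum_iy_i\varphi(x_i/y_i)$,
$$1-1/t\le\varphi'(t)\le\log t.\tag{1.4}$$
The upper inequality goes back to Iusem, Svaiter and Teboulle [7], who treated convex problems.
- For second order homogeneous distances $\sum_iy_i^2\phi(x_i/y_i)$ with $\phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2$,
$$1-1/t\le\varphi'(t)\le t-1\quad\text{and}\quad\nu\ge\mu.$$

Later work on quasiconvex problems treated other constraint sets and inexact iterations; see Langenberg and Tichatschke [9], Brito et al. [4], and Papa Quiroz et al. [12]. These papers also use distances satisfying (1.3). More recently, Chen, Fan and So [5] proved convergence of bounded Bregman proximal sequences for a class of subanalytic objectives. It is therefore natural to ask whether (1.3) is needed for quasiconvex functions.

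Suppose that (1.3) holds only up to an error of the size of the squared step. If the subproblems are solved globally and $\inf\lambda_k>0$, the decrease of $f$ makes $d(x^k,x^{k-1})$ summable, which opens the way to a quasi-Fejér argument as in [7]. No such estimate is available for (1.2). Nor is it available when $\lambda_k\to0$, which is the regime used in [13] to reach optimal solutions. We obtain summability from the geometry of the iterates alone. Our results are as follows.

- For the distances of Definition 3.1, which may violate (1.3) by an arbitrarily large multiple of the squared step, $U_+\neq\emptyset$ implies that $\{x^k\}$ is bounded and converges (Theorem 3.1). For kernels that are $C^3$ near $1$, this replaces (1.4) by
$$-K/t\le\varphi'(t)\le\log t\qquad\text{for some }K,\tag{1.5}$$
and replaces $\nu\ge\mu$ by $\nu>0$.
- For such kernels, (1.5) is also necessary for the theorem to hold in all dimensions, even when it is restricted to convex Lipschitz functions. Under a growth condition, the characterization extends to all orders $1\le p<2$ (Theorem 4.1).
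- If $f$ is continuous on its domain and $\sum1/\lambda_k=+\infty$, the limit is optimal or satisfies $0\in\partial f(\bar x)$ (Theorem 3.2). This also holds for all the distances of [13], without separability or bounded parameters.

Section 2 collects basic facts and proves a counting lemma. Section 3 contains the convergence analysis, Section 4 proves necessity, and Section 5 discusses the scope of the results.

## 2 Basic Results

For $S\subset\{1,\dots,n\}$, the vector $x_S$ is obtained from $x$ by setting the coordinates outside $S$ to zero. We write $|K|$ for the volume of $K\subset\mathbb R^n$.

### 2.1 Quasiconvex Functions and Proximal Distances

We denote by $\widehat\partial$ and $\partial$ the regular and the limiting subdifferential [14, Chapter 8]. A point $x$ is a *generalized critical point* if $0\in\partial f(x)$.

**Theorem 2.1** *Let $f$ be proper, lower semicontinuous and quasiconvex. If $g\in\widehat\partial f(x)$ and $f(z)\le f(x)$, then $\langle g,z-x\rangle\le0$.*

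**Proof.** See [13, Theorem 2.4]. ■

As in [13], a function $d\ge0$ is a *proximal distance* if, for each $y>0$, the function $d(\cdot,y)$ is lower semicontinuous, strictly convex, coercive and $C^1$ on $\mathbb R^n_{++}$, vanishes at $y$, has its domain in $\mathbb R^n_+$, and is subdifferentiable exactly on $\mathbb R^n_{++}$.

An *induced proximal distance* is a finite function $H\ge0$ on $\mathbb R^n_+\times\mathbb R^n_{++}$ that satisfies (1.3), has bounded level sets in its second variable, and is such that $H(z,y^k)\to0$ if and only if $y^k\to z$.

### 2.2 A Counting Lemma

In the next lemma, each affine function cuts its own point off from the later ones. What matters in the conclusion is that the exponent of $B$ is less than one.

Following the convex hull of the tail of a trajectory is an idea from the theory of self-contracted curves [6, 10]. The use of volume comes from cutting plane methods [11], and counts of a similar kind occur in [15].

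**Lemma 2.1** *Let $P^1,\dots,P^L\in(0,\Lambda]^n$, where $\Lambda\ge\max\{L,2n\}$. Let $\ell_1,\dots,\ell_L$ be affine functions, let $m\ge1$ be an integer, and let $B\ge m$. Suppose that*

**a.** *$\ell_k(P^l)\ge0$ for $l\ge k+m$, and $\sum_{k\le l-m}\ell_k(P^l)\le B$ for all $l$;*

**b.** *$|\partial_i\ell_k|\,P^l_i\le\Lambda$ for all $i$ and all $l\ge k+m$;*

**c.** *$\ell_k(P^k_S)\le-1$ whenever $S\supset\{i:P^k_i\ge1/\Lambda\}$.*

*Then, with $\alpha=(n+1)^{-(n+1)}$ and $C$ depending only on $n$,*
$$L\le C\,B^{1-\alpha}m^\alpha(\log\Lambda)^{n+1}.$$

**Proof.** Put $b_i(k)=\max_{l\ge k}P^l_i$, which is nonincreasing in $k$. Call the coordinate $i$ *steady* on an interval of indices $I$ if $b_i(\min I)\le\Lambda^3b_i(\max I)$. It is then steady on all subintervals.

Call $I$ *admissible* if $\{i:b_i(k)\ge1/\Lambda\}$ is the same for all $k\in I$. The index set is a union of at most $n+1$ admissible intervals. Let $L_r$ be the largest cardinality of an admissible interval with at most $r$ unsteady coordinates, and put $L_{-1}=0$. We will prove that

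$$L_r\le C\log\Lambda\,\big(\rho B+\rho^{-n}(L_{r-1}+m)\big),\qquad0<\rho\le\tfrac12.\tag{2.1}$$

Taking $\rho=\frac12(m/B)^{a_r}$ with $a_r=(n+1)^{-(r+1)}$, induction then gives $L_r\le C(\log\Lambda)^{r+1}B(m/B)^{a_r}$. The case $r=n$ proves the lemma.

*Blocks.* Let $I$ be admissible with at most $r$ unsteady coordinates, and let $S$ be its set of steady coordinates. If $P^k_i\ge1/\Lambda$ for some $k\in I$, then $b_i\in[1/\Lambda,\Lambda]$ on $I$, so $i\in S$. Hence **c** applies to $S$ for all $k\in I$.

Cut $I$ from the left into blocks $I_1,\dots,I_h$. Each block is the shortest interval with at least $m$ elements on which every $i\notin S$ is unsteady; the last block may be an incomplete remainder. Deleting the last index of a block leaves fewer than $m$ elements or at most $r-1$ unsteady coordinates. Thus every block has at most $L_{r-1}+m$ elements.

Let $k\in I_j$ and $l\in I_{j+3}\cup\dots\cup I_h$. Then $k+m\le\max I_{j+1}$, and **b** gives $|\partial_i\ell_k|\,b_i(k+m)\le\Lambda$. Unsteadiness on $I_{j+2}$ and steadiness on $I$ give, respectively,

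$$|\partial_i\ell_k|P^l_i\le\Lambda^{-2}\quad(i\notin S),\qquad|\partial_i\ell_k|\,b_i(\min I)\le\Lambda^4\quad(i\in S).$$

Define $W=\prod_i[0,b_i(\min I)]$ and

$$K_j=\operatorname{conv}\{P^l_S:l\in I_j\cup\dots\cup I_h\}+\Lambda^{-6}W,\qquad\tilde\ell_k(z)=\ell_k(z_S)+n\Lambda^{-2}.$$

The bodies $K_j$ decrease, and $\Lambda^{-6n}|W|\le|K_j|\le2^n|W|$. For $k,l$ as above and $z\in P^l_S+\Lambda^{-6}W$, we have $0\le\tilde\ell_k(z)-\ell_k(P^l)\le2n\Lambda^{-2}$. Consequently, for $j\le h-3$ and $k\in I_j$,

$$\tilde\ell_k(P^k_S)\le-\tfrac12,\qquad\tilde\ell_k\ge0\ \text{ on }K_{j+3},\qquad\sum_{k'\in I_1\cup\dots\cup I_j}\tilde\ell_{k'}\le2B\ \text{ on }K_{j+3}.\tag{2.2}$$

*Widths.* For these $k$, put $\omega_k=\max_{K_{j+3}}\tilde\ell_k$. Group the indices $j$ by the value of $\lfloor\log_2|K_{j+3}|\rfloor$. There are at most $C\log\Lambda$ groups.

Like every convex body, the smallest body of a group contains a simplex with at least $1/C$ of its volume. Barycentric coordinates with respect to this simplex are, up to sign, ratios of volumes of simplices. Hence they are bounded by $C$ on every body of the group.

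So $\omega_k$ is at most $C$ times the sum of the nonnegative values of $\tilde\ell_k$ at the vertices. By (2.2), each group contributes at most $CB$ to $\sum\omega_k$, and therefore

$$\sum_k\omega_k\le CB\log\Lambda.\tag{2.3}$$

*Cuts.* Call $I_j$ *exceptional* if $j>h-3$ or $|K_j|\ge(1+\rho^n)|K_{j+3}|$. There are at most $C\rho^{-n}\log\Lambda$ exceptional blocks.

Let $k$ belong to a block $I_j$ that is not exceptional. The image of $K_{j+3}$ under the homothety with center $P^k_S$ and ratio $(1+2\omega_k)^{-1}$ lies in $K_j\cap\{\tilde\ell_k\le0\}$. By (2.2), it meets $K_{j+3}$ in a null set. Hence $(1+2\omega_k)^{-n}<\rho^n$, which gives $\omega_k>1/(4\rho)$.

By (2.3), there are at most $C\rho B\log\Lambda$ such indices $k$. Adding the indices in exceptional blocks proves (2.1). ■

## 3 Proximal Point Method on the Nonnegative Orthant

### 3.1 Proximal Distances of Type $p$

Fix $p\ge1$ and put

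$$\theta(s)=\int_1^su^{p-2}\,du,\qquad E(x)=\frac1p\sum_ix_i^p,\qquad q(x,y)=\sum_i\big(x_i^{p/2}-y_i^{p/2}\big)^2.$$

Thus $\theta(s)=\log s$ for $p=1$, and $\theta(s)=s-1$ for $p=2$. We apply $\theta$ to vectors coordinatewise.

**Definition 3.1** *A proximal distance $d(x,y)=\sum_id_i(x_i,y_i)$ is of type $p$ if there is $M\ge1$ such that the derivatives $v_i(s,r)=\partial_sd_i(s,r)$ satisfy, for all $s,r>0$,*

**(D1)** $\;v_i(s,r)\le\theta(s)-\theta(r)$;

**(D2)** $\;s\,v_i(s,r)\ge(s^p-r^p)/p-M(s^{p/2}-r^{p/2})^2$;

**(D3)** $\;(s-r)\,v_i(s,r)\ge M^{-1}(s^{p/2}-r^{p/2})^2$.

Using (D3) when $s\ge r$ and (D2) when $s<r$, we also obtain

**(D4)** $\;s\,v_i(s,r)\ge M^{-1}(s^{p/2}-r^{p/2})^2-3Mr^p$.

Consider the Bregman distance $H_p(z,x)=\sum_i\int_{x_i}^{z_i}(\theta(u)-\theta(x_i))\,du$. It equals $E(x)-\langle\theta(x),z\rangle$ plus a function of $z$. For $z\ge0$ it is finite, and $H_p(z,y^k)\to0$ if and only if $y^k\to z$. Conditions (D1) and (D2) give

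$$\langle\nabla_1d(x,y),z-x\rangle\le H_p(z,y)-H_p(z,x)+Mq(x,y),\qquad z\ge0.\tag{3.1}$$

**Definition 3.2** *A kernel is a lower semicontinuous convex function $\varphi$ with $(0,\infty)\subset\operatorname{dom}\varphi\subset[0,\infty)$ that is strictly convex and $C^1$ on $(0,\infty)$, is $C^3$ near $1$, and satisfies $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)=1$ and $\varphi'(0+)=-\infty$. Its homogeneous distance of order $p$ is*
$$d_{\varphi,p}(x,y)=\sum_iy_i^p\,\varphi(x_i/y_i).$$

Any other positive value of $\varphi''(1)$ can be absorbed into the parameters $\lambda_k$. We will use the conditions

$$\liminf_{t\to\infty}t^{1-p}\varphi'(t)>0,\tag{3.2}$$

$$-K/t\le\varphi'(t)\le\theta(t)\quad\text{for some }K\text{ and all }t>0.\tag{3.3}$$

Condition (3.2) is automatic for $\varphi$-divergences, that is, for $p=1$.

**Proposition 3.1** *If a kernel satisfies (3.2) and (3.3), then $d_{\varphi,p}$ is of type $p$.*

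**Proof.** We have $v_i(s,r)=r^{p-1}\varphi'(s/r)$ and $\theta(s)-\theta(r)=r^{p-1}\theta(s/r)$. This gives (D1), and by homogeneity it remains to check (D2) and (D3) for $r=1$, $s=t$.

The quotient $[(t^p-1)/p-t\varphi'(t)]/(t^{p/2}-1)^2$ is bounded above: near $1$ by Taylor's formula, near $0$ by (3.3), and near infinity because $\varphi'>0$ there. This is (D2).

The positive quotient $(t-1)\varphi'(t)/(t^{p/2}-1)^2$ is bounded away from zero: near $1$ because $\varphi''(1)=1$, near $0$ because $\varphi'(0+)=-\infty$, and near infinity by (3.2). This is (D3). ■

**Remark 3.1** Suppose that $d_{\varphi,p}$ has an induced proximal distance. Add (1.3), with $z=0$, along a loop in which one coordinate jumps from $1$ to $t$ and returns in small steps. Letting these steps tend to zero gives
$$t\varphi'(t)\ge(t^p-1)/p.$$
The following distances satisfy Proposition 3.1 but violate this inequality for every $t\ne1$. They therefore have no induced proximal distance.

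- The $\varphi$-divergence with $\varphi''(t)=2/(t^2(1+t))$. Here $-2/t\le\varphi'(t)<1-1/t$ for $t\ne1$.
- The logarithmic-quadratic distance, with $p=2$ and $\varphi'(t)=[\mu(1-1/t)+\nu(t-1)]/(\mu+\nu)$, when $0<\nu<\mu$.

### 3.2 Proximal Method

The method stops if $0\in\widehat\partial f(x^{k-1})$. Otherwise it chooses $x^k\in\mathbb R^n_{++}$ satisfying (1.2). We consider any infinite sequence so generated, under the following hypotheses.

**Assumption A.** $f$ is proper, lower semicontinuous and quasiconvex.

**Assumption B.** $U_+$ is nonempty. We fix a point $\bar z\in U_+$.

Put
$$v^k=\nabla_1d(x^k,x^{k-1}),\qquad\gamma_k(z)=\langle v^k,z-x^k\rangle.$$
Then (1.2) says that $g^k:=-\lambda_kv^k\in\widehat\partial f(x^k)$.

**Proposition 3.2** *For any proximal distance, $\{f(x^k)\}$ is decreasing, and $\gamma_k(z)\ge0$ for all $z\in U_+\cup\{x^l:l\ge k\}$.*

**Proof.** We argue as in [13]. The method does not stop, so $x^k\ne x^{k-1}$, and strict convexity gives $\gamma_k(x^{k-1})<0$. By Theorem 2.1, $\gamma_k(z)\ge0$ whenever $f(z)\le f(x^k)$. Both claims follow. ■

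From now on $d$ is of type $p$, unless stated otherwise. The letters $C$ and $c$ denote positive constants that depend only on $n,p,M,x^0,\bar z$ and may change from line to line. Put

$$q_k=q(x^k,x^{k-1}),\qquad R_k=2+\sum_{1\le j\le k}q_j,\qquad e_k=\langle v^k,x^k\rangle,$$

$$V^{ab}=\sum_{a<k\le b}v^k,\qquad e^{ab}=\sum_{a<k\le b}e_k.$$

Let $\Theta(R)=\log R$ if $p=1$, and $\Theta(R)=R^{1-1/p}$ if $p>1$.

**Proposition 3.3** *For $0\le a<b\le l$, the following estimates hold.*

**a.** *$E(x^b)\le CR_b$, $\;|e^{ab}|\le CR_b$, $\;e^{0b}\le C\Theta(R_b)$, and $R_b\le CR_{b-1}$.*

**b.** *$\sum_{k\le b}R_k^{1/p-1}\gamma_k(x^l)\le CR_l^{1/p}\log R_b$.*

**c.** *$|V^{ab}_i|\,x^l_i\le CR_l^{1/p}\Theta(R_b)$ for all $i$.*

**d.** *For every set $S$ of coordinates,*
$$\langle v^b,x_S^{b-1}\rangle\le e_b-q_b/M+3M\sum_{i\notin S}(x_i^{b-1})^p,$$
$$\langle V^{ab},x^a_S\rangle\le e^{ab}+M(R_b-R_a)+\sum_{i\notin S}(x^a_i)^p.$$

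**Proof.** Summing (D1) and (D2) gives

$$V^{ab}\le\theta(x^b)-\theta(x^a),\qquad e^{ab}\ge E(x^b)-E(x^a)-M(R_b-R_a).\tag{3.4}$$

By Proposition 3.2, for $z\in U_+$ and for $z=x^l$,

$$e^{ab}\le\langle V^{ab},z\rangle\le\langle\theta(x^b)-\theta(x^a),z\rangle.\tag{3.5}$$

**a.** Taking $a=0$ and $z=\bar z$, we get $E(x^b)-\langle\theta(x^b),\bar z\rangle\le CR_b$. Since $\langle\theta(x),\bar z\rangle\le E(x)/2+C$, it follows that for all $b\ge0$,

$$E(x^b)\le CR_b,\qquad-\langle\theta(x^b),\bar z\rangle\le CR_b,\qquad\theta(x^b_i)\le C\Theta(R_b).$$

Now (3.4) and (3.5) give $-CR_b\le e^{ab}\le C\Theta(R_b)+CR_a$. By (D4),
$$(R_b-R_{b-1})/M\le e_b+CR_{b-1}\le C\Theta(R_b)+CR_{b-1}.$$
As $\Theta(R)=o(R)$, this implies $R_b\le CR_{b-1}$.

**b.** Put $\Gamma=R_l^{1/p}\Theta(R_b)$, so that $R_b\le2\Gamma$. By (3.5) and **a**,
$$\sum_{k\le b}\gamma_k(x^l)=\langle V^{0b},x^l\rangle-e^{0b}\le C\Gamma.$$
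This is the claim for $p=1$. For $p>1$, group the indices $k\le b$ by $\lfloor\log_2R_k\rfloor$, and apply this bound at the last index of each group. All terms are nonnegative, so each group contributes at most $CR_l^{1/p}$ to the weighted sum.

**c.** If $n$ numbers are each at most $C\Gamma$ and their sum is at least $-C\Gamma$, then each is $O(\Gamma)$. This applies to the numbers $\theta(x_i^a)x_i^l$, whose sum is at least $\langle\theta(x^0),x^l\rangle+e^{0a}$. By (3.4), it then applies to the numbers $V_i^{ab}x_i^l$, whose sum is at least $e^{ab}$.

**d.** For the first inequality, use (D3) for $i\in S$ and (D4) for $i\notin S$. For the second, note that $r(\theta(s)-\theta(r))\le(s^p-r^p)/p$. Hence $\langle V^{ab},x_S^a\rangle\le E(x^b)-E(x_S^a)$, and (3.4) gives the claim. ■

We next show that short steps account for only a small part of $R_N$. Let $\beta=\alpha/2$, with $\alpha$ as in Lemma 2.1.

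**Proposition 3.4** *For $N\ge1$ and $0<\varepsilon\le1$,*
$$\sum\{q_k:k\le N,\ q_k\le\varepsilon R_N\}\le C\varepsilon^\beta R_N\log R_N.$$

**Proof.** Write $R=R_N$. Let $k_1<\dots<k_L\le N$ be the indices with $q_k>\varepsilon R$, so that $L\le1/\varepsilon$. Apply Lemma 2.1 with

$$P^s=R^{-1/p}x^{k_s-1},\qquad\ell_s(z)=\frac{2M}{\varepsilon R}\gamma_{k_s}(R^{1/p}z),\qquad m=1,\qquad B=\Lambda=C'\varepsilon^{-1}\log R,$$

where $C'$ is a large constant. By Proposition 3.3**a**, the points lie in $(0,\Lambda]^n$. Hypothesis **a** of the lemma follows from Propositions 3.2 and 3.3**b**, and hypothesis **b** from Proposition 3.3**c**. For $S$ as in hypothesis **c**, Proposition 3.3**d** gives $\ell_s(P^s_S)\le-2+C/(\varepsilon\Lambda)\le-1$.

Therefore $L\le C\Lambda^{1-\beta}\le C\varepsilon^{\beta-1}\log R$. In particular, the steps with $\varepsilon R<q_k\le2\varepsilon R$ contribute at most $C\varepsilon^\beta R\log R$. Replace $\varepsilon$ by $\varepsilon/2,\varepsilon/4,\dots$ and add. ■

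### 3.3 Convergence Results

**Theorem 3.1** *Let $d$ be of type $p\ge1$, and suppose that Assumptions A and B hold. Then, for any positive parameters $\lambda_k$, the sequence $\{x^k\}$ converges to a point $\bar x\in U_+$. Moreover,*
$$\sup_k\|x^k\|+\sum_{k\ge1}q(x^k,x^{k-1})+\sum_{k\ge1}\gamma_k(\bar z)\le C,$$
*where $C$ depends only on $n,p,M,x^0$ and $\bar z$.*

**Proof.** Suppose that $R_k\ge2^{J+1}$ for some $k$. Steps 1–3 give a contradiction when the integer $J$ exceeds a constant. The plan is to rescale the iterates according to the size of $R_k$ and apply Lemma 2.1 across the scales.

*Step 1: scales and pieces.* For $1\le j\le J$, let $T_j=\{k\ge1:2^j\le R_k<2^{j+1}\}$. Since $R_k\le CR_{k-1}$, we have $2^{-j}q_k\ge c\log(R_k/R_{k-1})$ on $T_j$, and the last value of $R_k$ below $2^{J+1}$ is at least $c2^J$. Hence

$$\sum_{j\le J}2^{-j}\sum_{k\in T_j}q_k\ge cJ-C.\tag{3.6}$$

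Let $\Sigma_j$ be the sum of $e_k$ over $T_1\cup\dots\cup T_j$. By Proposition 3.3**a**, $\Sigma_j\le C\Theta(2^{j+1})$. Summation by parts gives

$$\sum_{j\le J}2^{-j}\sum_{k\in T_j}e_k=2^{-J}\Sigma_J+\sum_{j<J}2^{-j-1}\Sigma_j\le C.\tag{3.7}$$

Put $A=2/\beta$. Call $k\in T_j$ *long* if $q_k>J^{-A}2^j$, and *short* otherwise. There are at most $2J^A$ long indices in $T_j$. By Proposition 3.4,

$$2^{-j}\sum_{k\in T_j\text{ short}}q_k\le C/J.\tag{3.8}$$

Divide $T_j$ into at most $5J^A$ *pieces* $(a,b]$, each of which is a single long index or a maximal run of short ones. Define the depth of a piece by

$$D^{ab}=\begin{cases}2^{-j}(q_b/M-e_b)&\text{for a long index,}\\2^{-j}\big(-M(R_b-R_a)-e^{ab}\big)&\text{for a run.}\end{cases}$$

In both cases, Proposition 3.3**d** gives

$$2^{-j}\langle V^{ab},x_S^a\rangle\le-D^{ab}+3M\,2^{-j}\sum_{i\notin S}(x^a_i)^p.\tag{3.9}$$

*Step 2: selection of pieces.* Let $D_j$ be the sum of the depths in $T_j$. By Proposition 3.3**a**, every $D^{ab}$ and every $D_j$ is at most $C$. By (3.6)–(3.8), $\sum_jD_j\ge cJ$ for large $J$. Thus $D_j\ge c$ for at least $cJ$ values of $j$.

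For such a $j$, the pieces of depth less than $J^{-A-1}$ contribute at most $5/J$ to $D_j$. The others fall into at most $C\log J$ classes $\varepsilon\le D^{ab}<2\varepsilon$, where $\varepsilon$ is a power of $2$ in $[J^{-A-1}/2,\,C]$. One class therefore contains at least
$$m=\lceil c/(\varepsilon\log J)\rceil$$
pieces. The same $\varepsilon$ occurs for at least $cJ/\log J$ values of $j$. Among these we retain at least $cJ/(\log J)^2$ values whose mutual distances are at least $p(A+3)\log_2J$.

Choose $m$ pieces of depth at least $\varepsilon$ in each retained $T_j$. List all the chosen pieces in order as $(a_s,b_s]\subset T_{j_s}$, $s=1,\dots,L$. Then

$$cmJ/(\log J)^2\le L\le mJ,\qquad1/\varepsilon\le Cm\log J,\qquad m\le CJ^{A+1}.\tag{3.10}$$

*Step 3: counting.* Put $\Lambda=J^{A+4}$ and

$$P^s=2^{-j_s/p}x^{a_s},\qquad\ell_s(z)=1+3\varepsilon^{-1}2^{j_s(1/p-1)}\langle V^{a_sb_s},z\rangle.$$

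For large $J$ we have $P^s\in(0,\Lambda]^n$ and $\Lambda\ge\max\{L,2n\}$. Let $t\ge s+m$ and $l=a_t$. Then $l\ge b_s$ and $2^{(j_s-j_t)/p}\le J^{-A-3}$, and

$$\ell_s(P^t)=1+3\varepsilon^{-1}2^{j_s(1/p-1)-j_t/p}\Big(e^{a_sb_s}+\sum_{a_s<k\le b_s}\gamma_k(x^l)\Big).$$

Since $|e^{a_sb_s}|\le C2^{j_s}$, the term containing $e^{a_sb_s}$ has absolute value at most $CJ^{-2}\le1$. Hence $\ell_s(P^t)\ge0$. By Proposition 3.3**b** and (3.10),

$$\sum_{s\le t-m}\ell_s(P^t)\le2L+CJ/\varepsilon\le CmJ\log J=:B.$$

Proposition 3.3**c** gives $|\partial_i\ell_s|P^t_i\le CJ/\varepsilon\le\Lambda$. Finally, if $S\supset\{i:P^s_i\ge1/\Lambda\}$, then (3.9) gives $\ell_s(P^s_S)\le-2+C/(\varepsilon\Lambda)\le-1$.

Lemma 2.1 now yields
$$L\le Cm(J\log J)^{1-\alpha}(\log J)^{n+1},$$
which contradicts (3.10) for large $J$. Thus $R_k\le C$ for all $k$, and $\|x^k\|\le C$ by Proposition 3.3**a**.

*Step 4: convergence.* We finish with the usual quasi-Fejér argument. For $z\in U_+$, inequality (3.1) reads

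$$0\le\gamma_k(z)\le H_p(z,x^{k-1})-H_p(z,x^k)+Mq_k.$$

Hence $H_p(z,x^k)$ converges and $\sum_k\gamma_k(z)\le H_p(z,x^0)+C$. Let $\bar x$ be a cluster point. It belongs to $U_+$ by lower semicontinuity. Then $H_p(\bar x,x^k)$ converges, and it tends to zero along a subsequence. Therefore $x^k\to\bar x$. ■

### 3.4 Properties of the Limit Point

Put $\sigma_N=\sum_{k\le N}1/\lambda_k$. The next proof uses a ball inside a level set, a device familiar from quasiconvex subgradient methods [8].

**Theorem 3.2** *Let $d$ be of type $p$, or let $d$ be any proximal distance with an induced proximal distance. Suppose that Assumptions A and B hold, that $f$ is continuous on $\operatorname{dom}f$, and that $\sigma_N\to+\infty$. Then $\{x^k\}$ converges to a point $\bar x$ that solves (1.1) or satisfies $0\in\partial f(\bar x)$.*

**Proof.** In both cases $x^k\to\bar x\in U_+$, and $\sum_k\gamma_k(z)<\infty$ for every $z\in U_+$. In the second case this is Step 4 with (1.3) in place of (3.1), as in [13]. By continuity, $f(x^k)\to f(\bar x)$.

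The convex set $X=\operatorname{dom}f\cap\mathbb R^n_+$ contains $x^1>0$, so it has the same affine hull as $\operatorname{dom}f$. Let $\Pi$ be the orthogonal projection onto the subspace parallel to this hull.

Suppose that $\bar x$ is not optimal. By continuity, there is a point $z$ in the relative interior of $X$ with $f(z)<f(\bar x)$, and $U_+$ contains a relative ball of some radius $r>0$ around $z$. Since $\gamma_k\ge0$ on this ball, $r\|\Pi v^k\|\le\gamma_k(z)$.

Thus $\sum_k\|\Pi g^k\|/\lambda_k<\infty$, and $\Pi g^k\to0$ along a subsequence. Moreover $\Pi g^k\in\widehat\partial f(x^k)$, because $g^k-\Pi g^k$ is orthogonal to $\operatorname{dom}f-x^k$. Hence $0\in\partial f(\bar x)$. ■

In particular, $\bar x$ is a KKT point when $f$ is $C^1$. The condition $\sigma_N\to+\infty$ cannot be weakened: for $f(x)=x$ and $\varphi'(t)=\log t$ with $p=1$, the iterates are $x^N=x^0e^{-\sigma_N}$.

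**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the following statements hold.*

**a.** *The averages $\bar g^N=\sigma_N^{-1}\sum_{k\le N}g^k/\lambda_k$ satisfy $\bar g_i^N\ge-C/\sigma_N$ and $|\bar x_i\bar g_i^N|\le C/\sigma_N$ for all $i$.*

**b.** *If $f$ is convex and $\bar z$ solves (1.1), then $f(x^N)-f(\bar z)\le C/\sigma_N$.*

**c.** *If each $x^k$ is a global minimizer of its subproblem and $\liminf\lambda_k=0$, then $f(x^k)\to\inf_{x>0}f(x)$. If $f$ is also continuous on its domain, then $\bar x$ solves (1.1).*

**Proof.** **a.** We have $\bar g^N=-V^{0N}/\sigma_N$. By (3.4), $V_i^{0N}\le C$, and by (3.5), $\langle V^{0N},\bar x\rangle\ge e^{0N}\ge-C$. Both bounds follow.

**b.** By convexity, $(f(x^k)-f(\bar z))/\lambda_k\le\gamma_k(\bar z)$. Add these inequalities and use that $f(x^k)$ decreases.

**c.** Suppose that $z>0$ and $f(z)<\lim f(x^k)$. Then $z\in U_+$, so $H_p(z,x^k)$ is bounded. Write $d(z,y)=\sum_i\int_{y_i}^{z_i}v_i(s,y_i)\,ds$. If $y_i\le z_i$, the $i$th term is at most $H_p(z,y)$ by (D1). Otherwise it is at most $3My_i^p\log(y_i/z_i)$ by (D4).

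So $d(z,x^{k-1})$ is bounded, and $f(x^k)\le f(z)+\lambda_kd(z,x^{k-1})$ gives a contradiction. For the last claim, approximate each feasible point of $\operatorname{dom}f$ along the segment joining it to $x^1$. ■

## 4 Necessity of the Kernel Conditions

We first choose a sequence and then build an objective function that generates it, in the spirit of [3]. The functions $\gamma_k$ of Subsection 3.2 are defined for any sequence in $\mathbb R^n_{++}$.

**Proposition 4.1** *Let $d$ be a proximal distance, let $\{x^k\}\subset\mathbb R^n_{++}$, and let $\bar z\ge0$. Suppose that*
$$\delta_k:=\inf\big\{\gamma_k(z):z\in\{\bar z\}\cup\{x^l:l>k\}\big\}>0\qquad\text{for all }k\ge1.\tag{4.1}$$
*Then $\{x^k\}_{k\ge1}$ is generated by the method for a function $f\ge0$ with $f(\bar z)=0$, so that $\bar z\in U_+$. This can be achieved*

**a.** *for any prescribed positive parameters, with $f$ continuous and quasiconvex;*

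**b.** *for suitable $\lambda_k\to0$, with $f$ convex and Lipschitz.*

**Proof.** **a.** Choose $0<\varepsilon_k\le\lambda_k\delta_k$ with $2\varepsilon_{k+1}<\varepsilon_k$, and set
$$f=\sup_k\max\big\{0,\min\{2\varepsilon_k,\ \varepsilon_k-\lambda_k\gamma_k\}\big\}.$$
The terms are continuous and quasiconvex, and they tend uniformly to zero. Hence $f$ is continuous and quasiconvex, and $f(\bar z)=0$.

At $x^k$, the terms of index less than $k$ vanish, and those of larger index are at most $2\varepsilon_{k+1}<\varepsilon_k$. Thus $f=\varepsilon_k-\lambda_k\gamma_k$ near $x^k$, and $\nabla f(x^k)=-\lambda_kv^k\ne0$.

**b.** Choose $\lambda_j\in(0,1/j]$ successively, so small that $\lambda_j\|v^j\|\le1$ and $\lambda_j(\delta_j-\gamma_j(x^k))\le\lambda_k\delta_k$ for $1\le k<j$. The function
$$f=\max\big\{0,\ \sup_j\lambda_j(\delta_j-\gamma_j)\big\}$$
is convex and Lipschitz, and it vanishes at $\bar z$. At $x^k$ the supremum is attained for $j=k$. Hence $f(x^k)>0$ and $-\lambda_kv^k\in\partial f(x^k)$. ■

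**Theorem 4.1** *Let $1\le p<2$, and let $\varphi$ be a kernel satisfying (3.2), which is no restriction if $p=1$. For the method with $d=d_{\varphi,p}$, the following statements are equivalent.*

**i.** *There is $K$ such that $-K/t\le\varphi'(t)\le\theta(t)$ for all $t>0$.*

**ii.** *In every dimension and for all positive parameters, every generated sequence satisfying Assumptions A and B converges.*

**iii.** *In every dimension and for all positive parameters, every generated sequence converges if $f$ is convex and Lipschitz and (1.1) has a solution.*

*If* **i** *fails, then for every prescribed sequence of parameters there is a counterexample to* **ii** *with $f$ continuous.*

**Proof.** Proposition 3.1 and Theorem 3.1 show that **i** implies **ii**. Solutions of (1.1) belong to $U_+$, so **ii** implies **iii**. By Proposition 4.1, it remains to construct a divergent sequence satisfying (4.1) when **i** fails. Write $v(s,r)=r^{p-1}\varphi'(s/r)$.

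*First case: the lower bound fails.* Then $t|\varphi'(t)|$ is unbounded on $(0,1/2]$. Take $n=2$ and $\bar z=(0,1)$, and let $x_2^k$ alternate between $1$ and $2$. Put $G=\max\{|v(1,2)|,|v(2,1)|\}$. Define $x_1^0=1$ and $x_1^k=t_kx_1^{k-1}$, where $t_k\in(0,1/2]$ is chosen so that
$$(x_1^{k-1})^p\,t_k|\varphi'(t_k)|\ge2(G+1).$$
Every point $z$ in (4.1) has $z_1\le x_1^k/2$ and $|z_2-x_2^k|\le1$. Hence $\gamma_k(z)\ge|v^k_1|x_1^k/2-G\ge1$, and the sequence does not converge.

*Second case: $\varphi'(\tau)>\theta(\tau)$ for some $\tau$.* Let $\xi_0=1$, and let $\xi_1=\tau,\xi_2,\dots,\xi_m=1$ be equally spaced. Since $v(s,r)=r^{p-2}(s-r)+O((s-r)^2)$ on compact subsets of $(0,\infty)^2$,
$$\kappa:=\sum_{j=1}^mv(\xi_j,\xi_{j-1})\longrightarrow\varphi'(\tau)-\theta(\tau)\qquad(m\to\infty).$$
Fix $m$ with $\kappa>0$, and extend $\{\xi_j\}$ with period $m$.

Since $p<2$, we can choose $a>1$ such that $b:=1-a(p-1)>0$. Choose also $\varepsilon>0$ with $\varepsilon^pb/p<\kappa$. In dimension $n=m+1$, put $\bar z=(1,\dots,1,0)$ and

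$$x_i^k=k^{-a}\xi_{k+i}\quad(1\le i\le m),\qquad x_n^k=\varepsilon k^{b/p}.$$

The function $v$ is continuous and homogeneous of degree $p-1$. Therefore, for $i\le m$,

$$v_i^k=k^{b-1}\big(v(\xi_{k+i},\xi_{k+i-1})+o(1)\big),\qquad\text{while}\qquad v_n^kx_n^k\sim\varepsilon^p(b/p)k^{b-1}.$$

It follows that $\gamma_k(\bar z)=k^{b-1}(\kappa-\varepsilon^pb/p+o(1))$, which is positive for large $k$.

For $l>k$, the first $m$ coordinates contribute $O(k^{b-1-a})$ to $\gamma_k(x^l)$, uniformly in $l$. The last coordinate contributes at least
$$v_n^k(x_n^{k+1}-x_n^k)\sim\varepsilon^p(b/p)^2k^{b-2},$$
which dominates because $a>1$. After finitely many terms are discarded, (4.1) holds, and $x_n^k\to+\infty$. ■

**Remark 4.1** Item ii of Theorem 4.5 in the 2008 text [13] asserts that $\liminf_kg_i^k\ge0$. For nonsmooth $f$ this can fail, which is why Corollary 3.1**a** uses averages.

Take $p=1$, $\varphi'(t)=\log t$, $\bar z=0$ and $x^0=(1,1/16)$. Multiply the coordinates by $(1/2,2)$ at odd steps and by $(1/2,1/8)$ at even steps. Then $x_2^k=x_1^k/4$ for odd $k$ and $x_2^k=x_1^k/16$ for even $k$, and in both cases $\delta_k\ge(\log2)\,x_1^k/4$. Proposition 4.1**a** with $\lambda_k=1$ gives a continuous quasiconvex $f\ge0$ for which $g_2^k=-\log2$ at every odd step.

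## 5 Conclusion and Discussion

The convergence theorem of Papa Quiroz and Oliveira remains true for all distances of type $p$, including those that have no induced proximal distance. No further assumption on the objective, the parameters or the iterates is needed. For $\varphi$-divergences with kernels as in Definition 3.2, condition (1.5) describes exactly when the theorem holds in all dimensions.

The existence of the iterates is assumed throughout. For orders $p\ge2$ we prove only sufficiency. The constant in Theorem 3.1 may depend on the dimension, and the dimension of the second counterexample depends on the kernel. We have not determined the exact kernel condition in a fixed dimension.
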